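\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Reach}{\mathcal{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Set-Membership Parameter Estimation Under Self-Triggered Sampling: Sharp Rates and Loss of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self-triggered adaptive model predictive control (MPC) uses a shrinking set of feasible parameters to justify measuring the state less often. This paper determines what the skipped measurements do to that set. We consider smooth nonlinear systems with $n$ states and bounded trajectories. The disturbances are i.i.d.\ with a positive continuous density on an $m$-dimensional polytope, and the true parameter is interior to the prior set. Under a general position condition and a new excitation condition, measuring every $H\geq n/m$ steps leaves a feasible set whose diameter near a constant true parameter has exact order $T^{-1/\kappa}$ at time $T$, where $\kappa=mH-n+1$. For $m=n$, skipping every other measurement thus turns the classical rate $1/T$ into $T^{-1/(n+1)}$. If the parameter may drift by $\delta$ per step and actually drifts by at most $\delta/2$, the order is $T^{-1/\kappa}+\delta^{1/(\kappa+1)}$. These rates follow from finite-time bounds for arbitrary causal schedulers with bounded intervals, and the lower bound applies to every guaranteed estimator. A Poisson limit law is obtained for constant parameters in ergodic periodic operation. We also show that persistent excitation no longer ensures convergence: if an explicit margin is negative throughout the operating region, a segment of wrong parameters is never falsified. An example exhibits this in closed loop under self-triggered min-max MPC.
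\end{abstract}

\section{Introduction}
A self-triggered controller decides at each sampling instant when the state will next be measured, and operates in open loop until then \cite{heemels}. How long it can wait depends on how well the plant is known. Adaptive model predictive control (MPC) improves this knowledge online by discarding the parameters that the data have falsified \cite{lorenzen,lu}. Zhang, Liu and Shi \cite{zhang} combined the two ideas. Their estimator encloses the feasible solution set (FSS) of a drifting parameter by using reachable sets in place of the unmeasured states, and their scheduler favors longer intervals as the enclosure becomes smaller.

The convergence of the FSS has been studied extensively for one-step data. Probabilistic rates for linear regression are given in \cite{bai,akcay}, and convergence within adaptive MPC is proved in \cite{lu}. For linear systems with box-bounded disturbances, such as uniform ones, Li \emph{et al.} \cite{li} obtained a diameter of order at most $1/T$, up to logarithmic factors. This analysis was extended to convex disturbance sets in \cite{xu} and to analytic nonlinear systems in \cite{musavi,musavi2}. Consistency for nonsequential data is established in \cite{hespanhol}, where each datum is still a state together with its immediate successor. None of these results applies when consecutive states are not measured.

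We ask how fast the FSS shrinks under the sampling that a self-triggered controller produces. To our knowledge, this question has not been posed. Two effects distinguish it from the one-step problem. First, a wrong model can explain a measurement by changing any of the disturbances in the interval, so it is falsified only when many of them are extreme at once. Second, the shape of the reachable set now depends on the parameter, and the reachable set of a wrong model may contain that of the true one.

We answer the question for the system class of \cite{zhang}, with smooth dynamics, bounded trajectories and i.i.d.\ disturbances having a positive continuous density on a polytope. The contributions are the following. 1) We attach an integer $\kappa_H$ to an interval of length $H$. For every causal controller and scheduler, a slowly drifting interior parameter is unlikely to be localized within a small radius $r$ unless the sum of $r^{\kappa_H}$ over the recent intervals is bounded away from zero. 2) Under general position and a positive excitation margin we prove a matching local upper bound. Then $\kappa_H=mH-n+1$, where $n$ and $m$ are the dimensions of the state and the disturbance. For a constant parameter in ergodic periodic operation we also find the limit distribution of the rescaled FSS. 3) If the margin in some direction is negative throughout the operating region, the FSS does not converge. This can happen under persistent excitation with exact disturbance bounds, and it can be caused by the scheduler of \cite{zhang} itself.

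For $H=1$ and $m=n$ we recover the rate $1/T$ with a matching lower bound. Unlike \cite{li,xu,musavi}, we do not track the dependence of constants on the dimensions. Our upper bound uses a covering argument, as \cite{li} does. Poisson limits for linear regression with one-sided errors are due to Knight \cite{knight}, among others, and the random polyhedra that we obtain are of the type studied in \cite{hug}.

Section \ref{sec:problem} states the problem. Section \ref{sec:one} analyzes a single triggering interval, and Section \ref{sec:main} proves the main results. Three examples are worked out in Section \ref{sec:examples}, and Section \ref{sec:conclusion} concludes.

\textit{Notation}: $\Ball(v,r)$ is the closed Euclidean ball with center $v$ and radius $r$, and $(a)_+=\max\{a,0\}$. A $j$-face is a face of dimension $j$, and a polytope counts as one of its faces. The linear space parallel to a face $F$ is $L_F$. Volume in dimension zero is counting measure. A random quantity $Y$ has \emph{exact order} $r$ if both $Y/r$ and $r/Y$ are bounded in probability.

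\section{Preliminaries and problem formulation}\label{sec:problem}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t)+g(x_t,u_t)v_t+Ed_t,
\end{equation}
where $x_t\in\R^n$, $u_t\in\R^{n_u}$, $v_t\in\R^{n_v}$, and the known functions $f,g$ are twice continuously differentiable. The disturbance $d_t$ lies in a convex polytope $\D\subset\R^m$ with nonempty interior, and $E\in\R^{n\times m}$ has rank $m$. A parameter sequence is \emph{admissible} if it lies in a given compact convex set $\V$ and $\|v_{t+1}-v_t\|\leq\delta$ for all $t$. The true sequence is deterministic and admissible. Constant parameters correspond to $\delta=0$.

The state is measured at $t_0=0$ and $t_{k+1}=t_k+H_k$, where $H_k$ belongs to a finite set $\mathcal{H}$ of positive integers with maximum $H_{\max}$. At time $t_k$ the controller chooses $H_k$ and the inputs up to time $t_{k+1}-1$. It may use any measurable, possibly randomized, function of the measurements received so far.

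The \emph{operating point} of interval $k$ is
\begin{equation*}
\omega_k=\big(x_{t_k},(u_t,v_t)_{t_k\leq t<t_{k+1}}\big).
\end{equation*}
Throughout, $\omega_k$ lies in a fixed compact set $\Omega_H$ whenever $H_k=H$, as is the case under compact state and input constraints. The disturbances in the interval form a vector $w_k\in\W=\D^H$, and iterating (\ref{eq:sys}) gives
\begin{equation*}
x_{t_{k+1}}=\Phi(\omega_k,w_k).
\end{equation*}
We omit the index $H$ when it is clear. The reachable set is $\Reach(\omega)=\Phi(\omega,\W)$. For a sequence $\be=(e_0,\dots,e_{H-1})$ of parameter errors, $\|\be\|=\max_i\|e_i\|$, and $\omega+\be$ is obtained by adding $\be$ to the parameters in $\omega$. A vector $e\in\R^{n_v}$ is identified with the constant sequence $(e,\dots,e)$. The derivatives of $\Phi$ with respect to $w$ and to the parameter sequence are denoted by $J(\omega,w)$ and $S(\omega,w)$.

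\begin{definition}[FSS]
The set $\V_T$ consists of the endpoints $v'_T$ of all admissible sequences $(v'_t)_{t\leq T}$ such that $x_{t_{k+1}}\in\Reach(\omega_k+\be_k)$ whenever $t_{k+1}\leq T$. Here $\be_k=(v'_t-v_t)_{t_k\leq t<t_{k+1}}$.
\end{definition}

An estimator is \emph{guaranteed} if its output at time $T$ contains $v_T$ for all admissible parameter sequences and all disturbances in $\D$. Each point of $\V_T$ comes from a scenario that produces the same measurements, and hence the same decisions and estimate, as the true one. Therefore every guaranteed estimate contains $\V_T$.

\begin{definition}[Exponent]\label{def:kappa}
Let $\nu_H$ be the largest dimension of a face $F$ of $\W$ such that $J(\omega,w)L_F\neq\R^n$ for some $(\omega,w)\in\Omega_H\times\W$. The exponent of an interval of length $H$ is $\kappa_H=mH-\nu_H$.
\end{definition}

If $\D$ is a box, $\kappa_H$ is the least number of nonzero entries in a row $p^\top J$ with $p\neq0$. If $m=n$ and the state Jacobian of (\ref{eq:sys}) is invertible, then $\kappa_H\geq H$. Indeed, a face of $\D^H$ of codimension less than $H$ has $\D$ as a factor, and the corresponding block of $J$ is invertible.

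\begin{definition}[Excitation margin]
A pair $(w,p)$ with $w\in\W$ and $\|p\|=1$ is \emph{extremal} at $\omega$ if $p^\top J(\omega,w)(w'-w)\leq0$ for all $w'\in\W$. The excitation margin in direction $e\in\R^{n_v}$ is
\begin{equation*}
\sigma(\omega;e)=\max\{-p^\top S(\omega,w)e:\ (w,p)\text{ extremal at }\omega\}.
\end{equation*}
\end{definition}

Extremal pairs exist, as one sees by maximizing $p^\top\Phi(\omega,\cdot)$. The defining condition is closed, so $\sigma$ is upper semicontinuous in $\omega$. It is Lipschitz in $e$, uniformly on $\Omega_H$. Geometrically, $\sigma$ is the largest inward speed of an extremal endpoint when the parameter moves along $e$. For $H=1$ and $m=n$ it equals $\|g(x,u)e\|$, the quantity in the usual persistent excitation condition. For $H\geq2$ it can be negative.

\begin{assumption}\label{as:noise}
The $d_t$ are i.i.d., independent of $x_0$ and of the controller's randomization, with a density that is continuous and strictly positive on $\D$.
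\end{assumption}

Let $\mathcal{F}_k$ be the $\sigma$-field of the history up to and including the decisions at $t_k$. Given $\mathcal{F}_k$, the vector $w_k$ has the product density on $\W$, which we denote by $\rho$.

\begin{assumption}[General position]\label{as:gp}
For each $H\in\mathcal{H}$ we have $mH\geq n$. For each $\omega\in\Omega_H$, every matrix in $\mathcal{J}(\omega)=\operatorname{conv}\{J(\omega,w):w\in\W\}$ is injective on $L_F$ for every $n$-face $F$ of $\W$.
\end{assumption}

Under Assumption \ref{as:gp}, $\nu_H=n-1$ and
\begin{equation*}
\kappa_H=mH-n+1.
\end{equation*}
The assumption always holds for $H=1$ and $m=n$. Lemma \ref{lem:generic} below shows that it is generic for linear systems with $mH\geq n$.

Our aim is to describe $\V_T$ in terms of $\kappa_H$ and $\sigma$. The letters $c,C$ denote positive constants that may change from line to line. In Sections \ref{sec:one} and \ref{sec:main}, these constants and those in $O(\cdot)$ depend only on $f,g,E,\D,\rho,\mathcal{H}$, the sets $\Omega_H$, and quantities fixed in the statement concerned. In particular, they do not depend on $\V$, $\delta$, $T$ or the controller.

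\section{Falsification over one triggering interval}\label{sec:one}
We first show that most disturbance sequences can hide a small parameter error. We then describe what the remaining ones reveal.

\subsection{Absorption of parameter errors}
Let $\omega\in\Omega_H$ and $w^\circ\in\W$, and evaluate $J$ and $S$ at $(\omega,w^\circ)$. If $w-w^\circ$, $w'-w^\circ$ and $\be$ are $O(\eps)$, then
\begin{equation}\label{eq:taylor}
\Phi(\omega+\be,w')-\Phi(\omega,w)=J(w'-w)+S\be+O(\eps^2).
\end{equation}
Suppose also that $\tilde w-w^\circ=O(\eps)$ and that $J$ has a right inverse $G$ of norm $O(1)$ with values in a subspace $L$. Then, for small $\eps$, there is $\zeta\in L$ such that
\begin{equation}\label{eq:solve}
\Phi(\omega+\be,\tilde w+\zeta)=\Phi(\omega,w),\qquad \zeta=O(\eps).
\end{equation}
To see this, note that the map $y\mapsto y-\Phi(\omega+\be,\tilde w+Gy)+\Phi(\omega,w)$ takes the value $J(w-\tilde w)-S\be+O(\eps^2+\|y\|^2)$. It therefore sends a ball of radius $C\eps$ into itself. Brouwer's theorem gives a fixed point $y$, and we take $\zeta=Gy$.

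\begin{lemma}\label{lem:absorb}
There are $C,\eps_0>0$ with the following property. If $\eps\leq\eps_0$ and $w\in\W$ is at distance more than $C\eps$ from every $\nu_H$-face, then $\Phi(\omega,w)\in\Reach(\omega+\be)$ for all $\omega\in\Omega_H$ and all $\|\be\|\leq\eps$. The other points $w$ form a set of volume $O(\eps^{\kappa_H})$.
\end{lemma}
\begin{IEEEproof}
By barycentric subdivision, $w$ is a convex combination $\sum_j\lambda_jb_j$, where $b_j$ is the barycenter of a $j$-face $F_j$ and $F_0\subset F_1\subset\dots\subset F_{mH}$. Replacing $b_j$ by $b_0$ for all $j>\nu_H$ gives a point of $F_{\nu_H}$ within distance $\operatorname{diam}(\W)\sum_{j>\nu_H}\lambda_j$ of $w$. Thus, if the distance in the statement exceeds $C_1\eps$, then $\lambda_j\geq cC_1\eps$ for some $j>\nu_H$.

Since $w+\lambda_j(F_j-b_j)\subseteq\W$, we have $w+\zeta\in\W$ for all $\zeta\in L_{F_j}$ with $\|\zeta\|\leq cC_1\eps$. By Definition \ref{def:kappa} and compactness, $J(\omega,w)$ has a uniformly bounded right inverse with values in $L_{F_j}$. Apply (\ref{eq:solve}) with $\tilde w=w^\circ=w$ and take $C_1$ large. The last claim is the volume bound for a neighborhood of finitely many $\nu_H$-dimensional polytopes in $\R^{mH}$.
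\end{IEEEproof}

\subsection{Active faces and parameter cuts}
Let Assumption \ref{as:gp} hold, and fix $\omega\in\Omega_H$ and an $(n-1)$-face $F$. The tangent cone of $\W$ along $F$ is $L_F+\Cone_F$, where $\Cone_F\subset L_F^\perp$ is a pointed cone of dimension $\kappa_H$. Its extreme rays correspond to the $n$-faces containing $F$.

For $\bar J\in\mathcal{J}(\omega)$, the space $\bar JL_F$ is a hyperplane. Its unit normal $p(\bar J)$ can be chosen continuously in $\bar J$, by normalizing a cross product. For the unit vector $a$ on an extreme ray, Assumption \ref{as:gp} and compactness give $|p(\bar J)^\top\bar Ja|\geq c$. Since $\mathcal{J}(\omega)$ is connected, the sign does not depend on $\bar J$.

We call $F$ \emph{active} at $\omega$ if all extreme rays give the same sign. In that case we orient $p$ so that this sign is negative, and obtain
\begin{equation}\label{eq:sharp}
-p(\bar J)^\top\bar J\xi\geq c\|\xi\|,\qquad \xi\in\Cone_F,\ \bar J\in\mathcal{J}(\omega).
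\end{equation}
The collection of active faces is locally constant on $\Omega_H$. For $F$ active and $w^\circ\in F$, define the linear forms
\begin{equation*}
\varphi_F=-p(J)^\top J,\qquad s_F=-p(J)^\top S,
\end{equation*}
with $J$ and $S$ evaluated at $(\omega,w^\circ)$. The next lemma says that the disturbance $w^\circ+\xi$ imposes the constraint $s_F\be\leq\varphi_F\xi$, up to second order.

\begin{lemma}\label{lem:cut}
Let Assumption \ref{as:gp} hold and fix $M>0$. There are $C,\eps_0>0$ such that the following holds for $\eps\leq\eps_0$, $\omega\in\Omega_H$ and every $(n-1)$-face $F$. Let $w=w^\circ+\xi\in\W$ with $w^\circ\in F$ and $\xi\in\Cone_F$, and let $\|\xi\|,\|\be\|\leq M\eps$.
\begin{itemize}
\item[1)] If $F$ is active and $s_F\be>\varphi_F\xi+C\eps^2$, then $\Phi(\omega,w)\notin\Reach(\omega+\be)$.
\item[2)] Let $w^\circ$ be at distance at least $C\eps$ from the relative boundary of $F$. If $F$ is inactive, or if $F$ is active and $s_F\be<\varphi_F\xi-C\eps^2$, then $\Phi(\omega,w)\in\Reach(\omega+\be)$.
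\end{itemize}
\end{lemma}
\begin{IEEEproof}
1) Suppose that $\Phi(\omega+\be,w')=\Phi(\omega,w)$ for some $w'\in\W$. Then $\Phi(\omega,w')-\Phi(\omega,w^\circ)=O(\eps)$. By integration along a segment, this difference equals $\bar J(w'-w^\circ)$ for some $\bar J\in\mathcal{J}(\omega)$. Write $w'-w^\circ=l+\xi'$ with $l\in L_F$ and $\xi'\in\Cone_F$. Multiplying by $p(\bar J)^\top$ and using (\ref{eq:sharp}) gives $\xi'=O(\eps)$. Hence $\bar Jl=O(\eps)$, and so $l=O(\eps)$. Now (\ref{eq:taylor}) applies. Multiplying it by $p(J)^\top$ gives
\begin{equation*}
s_F\be=\varphi_F\xi-\varphi_F\xi'+O(\eps^2)\leq\varphi_F\xi+O(\eps^2).
\end{equation*}

2) Let $F$ be active and let $a$ be the unit vector on an extreme ray of $\Cone_F$. Apply (\ref{eq:solve}) with $\tilde w=w^\circ$ and $L=L_F+\R a$, and write $\zeta=l+\tau a$. By (\ref{eq:taylor}),
\begin{equation*}
\tau\,\varphi_Fa=\varphi_F\xi-s_F\be+O(\eps^2),
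\end{equation*}
so $\tau>0$ if $C$ is large.

If $F$ is inactive, put $p=p(J)$ and choose unit vectors $a_\pm$ on extreme rays with $\pm p^\top Ja_\pm\geq c$. Apply (\ref{eq:solve}) with $\tilde w=w^\circ+M_1\eps a_-$ and $L=L_F+\R a_+$. For $\zeta=l+\tau a_+$ we get
\begin{equation*}
\tau\,p^\top Ja_+=M_1\eps|p^\top Ja_-|+p^\top(J\xi-S\be)+O(\eps^2).
\end{equation*}
Again $\tau>0$, if $M_1$ is fixed large enough and $\eps$ is then small.

In both cases $w'=\tilde w+\zeta$ satisfies $w'-w^\circ\in L_F+\Cone_F$ and $w'-w^\circ=O(\eps)$. So $w'$ satisfies the inequalities of all facets containing $F$. The slack of any other facet inequality is affine, nonnegative and not identically zero on $F$. At $w^\circ$ it is therefore at least $c\min\{1,C\eps\}$. For large $C$ and small $\eps$ it follows that $w'\in\W$.
\end{IEEEproof}

\begin{lemma}\label{lem:kill}
Let Assumptions \ref{as:noise} and \ref{as:gp} hold and fix $\alpha>0$. There are $c,\eps_0>0$ and $\eta\in(0,1]$ with the following property. Let $\omega\in\Omega_H$, $\|e\|=1$, $\sigma(\omega;e)\geq\alpha$ and $\eps\leq\eps_0$, and let $w$ have density $\rho$. Then, with probability at least $c\eps^{\kappa_H}$,
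\begin{equation*}
\Phi(\omega,w)\notin\Reach(\omega+\be)\quad\text{whenever }\|\be-\eps e\|\leq\eta\eps.
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Let $(w^*,p)$ attain $\sigma(\omega;e)$, and evaluate $J,S$ at $(\omega,w^*)$. The polytope $J\W$ has diameter at most $C$ and contains a ball $\Ball(y_0,c)$. The vector $p$ is in its normal cone at $Jw^*$. Hence $p=\sum_i\lambda_ip_i$, where $\lambda_i\geq0$ and the $p_i$ are the unit outer normals of the facets through $Jw^*$. We have
\begin{equation*}
c\textstyle\sum_i\lambda_i\leq p^\top(Jw^*-y_0)\leq C.
\end{equation*}
Consequently $-p_i^\top Se\geq4c_1$ for some $i$, with a uniform constant $c_1>0$.

The face $F$ of $\W$ on which $p_i^\top Jw$ is maximal contains $w^*$ and is mapped onto a facet of $J\W$. By Assumption \ref{as:gp} it contains no $n$-face. Thus it is an active $(n-1)$-face, and $s_Fe\geq4c_1$ at $w^*$.

By uniform continuity, $s_Fe\geq3c_1$ on the copy of $F$ obtained by contracting it toward $w^*$ by a fixed ratio. Contract this copy by one half toward its barycenter, and call the result $F'$. Its $(n-1)$-volume and its distance from the relative boundary of $F$ are both at least $c$.

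Take $w^\circ\in F'$ and $\xi\in\Cone_F$ with $\|\xi\|\leq c_2\eps$. If $c_2$, $\eta$ and $\eps_0$ are small, then $w^\circ+\xi\in\W$, $\varphi_F\xi\leq c_1\eps$, and $s_F\be\geq2c_1\eps$ for every $\be$ in the statement. Part 1) of Lemma \ref{lem:cut} applies to all these points. They form a set of volume at least $c\eps^{\kappa_H}$, and $\rho$ is bounded below.
\end{IEEEproof}

\section{Convergence under self-triggered sampling}\label{sec:main}
We now combine the intervals. This gives finite-time bounds for arbitrary schedulers, then a limit distribution, and finally a condition under which convergence fails.

\subsection{Finite-time bounds and exact rates}
At accuracy $r$, drift makes data older than about $r/\delta$ steps useless. Accordingly, define
\begin{align*}
\mathcal{K}_T(r)&=\{k:\ t_{k+1}\leq T,\ \delta(T+1-t_{k+1})\leq r\},\\
\Lambda_T(r)&=\sum_{k\in\mathcal{K}_T(r)}r^{\kappa_{H_k}},\\
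\Lambda^\alpha_T(r)&=\min_{\|e\|=1}\ \sum_{k\in\mathcal{K}_T(r),\ \sigma(\omega_k;e)\geq\alpha}r^{\kappa_{H_k}}.
\end{align*}
These quantities are random. The event $k\in\mathcal{K}_T(r)$ belongs to $\mathcal{F}_k$, because $t_{k+1}$ is chosen at $t_k$.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:noise} there are $C,r_1>0$ with the following property. Let $0<r\leq r_1$, and suppose that $\Ball(v_t,r)\subseteq\V$ and $\|v_{t+1}-v_t\|\leq\delta/2$ for all $t$. Then, for all $T$ and $\lambda>0$,
\begin{equation*}
\Prob\{\Lambda_T(r)\leq\lambda\text{ and }\Ball(v_T,r/2)\not\subseteq\V_T\}\leq C\lambda.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
For $\|e\|\leq r/2$, the sequence
\begin{equation*}
v'_t=v_t+\big(1-\delta(T-t)/r\big)_+e,\qquad t\leq T,
\end{equation*}
is admissible and ends at $v_T+e$. It agrees with $v_t$ on every completed interval outside $\mathcal{K}_T(r)$. Let $\mathcal{E}_k$ be the event that $w_k$ is in the exceptional set of Lemma \ref{lem:absorb} with $\eps=r$. If no $\mathcal{E}_k$ with $k\in\mathcal{K}_T(r)$ occurs, all these sequences are consistent with the data, and $\Ball(v_T,r/2)\subseteq\V_T$.

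Let $I_k$ indicate that $k\in\mathcal{K}_T(r)$ and that the terms of $\Lambda_T(r)$ with index at most $k$ sum to at most $\lambda$. It is $\mathcal{F}_k$-measurable. The probability in the statement is therefore at most
\begin{equation*}
\mathbb{E}\sum_kI_k\Prob(\mathcal{E}_k\mid\mathcal{F}_k)\leq C\,\mathbb{E}\sum_kI_kr^{\kappa_{H_k}}\leq C\lambda.
\end{equation*}
\end{IEEEproof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:noise} and \ref{as:gp} hold and fix $\alpha>0$. There are $c,C,r_0>0$ such that, for all $T$ and all $r,\lambda>0$,
\begin{multline*}
\Prob\{\Lambda^\alpha_T(r)\geq\lambda\text{ and }Cr\leq\|v'-v_T\|\leq r_0\\
\text{for some }v'\in\V_T\}\leq C\exp(-c\lambda).
\end{multline*}
\end{theorem}
\begin{IEEEproof}
Take $\eta,\eps_0$ from Lemma \ref{lem:kill}. Put $r_0=\eps_0/2$, $C_1=4H_{\max}/\eta$ and $\eps_j=2^jC_1r$. Let $\mathcal{N}$ be a finite $(\eta/2)$-net contained in $\{b:1\leq\|b\|\leq2\}$.

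Suppose that $v'\in\V_T$ and $C_1r\leq\|v'-v_T\|\leq r_0$. There are $j\geq0$ with $\eps_j\leq r_0$ and $b\in\mathcal{N}$ such that $\|v'-v_T-\eps_jb\|\leq\eta\eps_j/2$. Take a consistent admissible sequence ending at $v'$. Its error changes by at most $2\delta$ per step, and $\delta(T-t_k)\leq H_{\max}r$ for $k\in\mathcal{K}_T(r)$. Hence
\begin{equation}\label{eq:tube}
\|\be_k-\eps_jb\|\leq\eta\eps_j\qquad\text{for all }k\in\mathcal{K}_T(r).
\end{equation}

Now fix $j$ and $b$. Let $\mathcal{E}_k$ be the event that $k\in\mathcal{K}_T(r)$ and that $x_{t_{k+1}}\notin\Reach(\omega_k+\be)$ for every $\be$ with $\|\be-\eps_jb\|\leq\eta\eps_j$. A consistent sequence satisfying (\ref{eq:tube}) can exist only if no $\mathcal{E}_k$ occurs.

Put $q_k=\Prob(\mathcal{E}_k\mid\mathcal{F}_k)$. If $k\in\mathcal{K}_T(r)$ and $\sigma(\omega_k;b/\|b\|)\geq\alpha$, Lemma \ref{lem:kill} with $\eps=\eps_j\|b\|$ gives $q_k\geq c2^jr^{\kappa_{H_k}}$. Thus $\Lambda_T^\alpha(r)\geq\lambda$ implies $\sum_kq_k\geq c2^j\lambda$. Since $(1-q)\exp(q)\leq1$, successive conditioning shows that
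\begin{equation*}
\mathbb{E}\prod_{k<T}(1-\mathbf{1}_{\mathcal{E}_k})\exp(q_k)\leq1.
\end{equation*}
So the probability that $\Lambda_T^\alpha(r)\geq\lambda$ and no $\mathcal{E}_k$ occurs is at most $\exp(-c2^j\lambda)$. Summing over $j$ and $b$ proves the claim for $\lambda\geq1$. Enlarging $C$ covers $\lambda<1$.
\end{IEEEproof}

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:noise} and \ref{as:gp} hold, and put $H=\min\mathcal{H}$ and $\kappa=mH-n+1$. Let the true parameter keep a fixed positive distance from the boundary of $\V$ and have increments at most $\delta/2$. Suppose that, for some $\alpha,\theta>0$, the following event has probability tending to one as $L\to\infty$, uniformly in $\delta$ and $T\geq L$: for every unit vector $e$, at least $\theta L$ intervals of length $H$ ending in $(T-L,T]$ satisfy $\sigma(\omega_k;e)\geq\alpha$. Then, as $T\to\infty$ and $\delta\to0$ (with $\delta=0$ allowed), the diameter of $\V_T\cap\Ball(v_T,r_0)$ has exact order
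\begin{equation*}
T^{-1/\kappa}+\delta^{1/(\kappa+1)}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
The set $\mathcal{K}_T(r)$ consists of the intervals ending in $(T-L,T]$, where $L=\min\{T,\lfloor r/\delta\rfloor\}$. Let $r=a\max\{T^{-1/\kappa},\delta^{1/(\kappa+1)}\}$ with $a>0$ fixed, so that $r\to0$ and $L\to\infty$. If $a\leq1$, then $\Lambda_T(r)\leq Lr^\kappa\leq a^\kappa$. If $a\geq1$, then $\Lambda^\alpha_T(r)\geq\theta Lr^\kappa\geq\theta a^\kappa/2$ with probability tending to one. Apply Theorem \ref{thm:lower} with $a$ small and Theorem \ref{thm:upper} with $a$ large.
\end{IEEEproof}

\begin{remark}
The lower bound needs neither excitation nor general position. It holds with $\kappa=\min_{H\in\mathcal{H}}\kappa_H$ whenever this number is positive. The restriction to $\Ball(v_T,r_0)$ in the upper bound cannot be removed in general. For instance, for $x_{t+1}=vx_t+d_t$ with $|d_t|\leq1$ and $H=2$, the parameters $v$ and $-v$ have the same reachable sets. A global result is given in Corollary \ref{cor:linear}.
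\end{remark}

\begin{remark}
Let $m=n$ and $H\geq2$. Alternating intervals of lengths $1$ and $2H-1$ uses the same average number of measurements as period $H$. Under the hypotheses of Corollary \ref{cor:rate}, the alternating schedule has $\kappa=1$ and the periodic one has $\kappa=n(H-1)+1$. The average sampling time therefore does not determine the quality of the estimate.
\end{remark}

\subsection{Limit distribution}
Let $\delta=0$, $v_t=v$, $\mathcal{H}=\{H\}$ and $\kappa=mH-n+1$. On constant sequences, $s_F$ acts as a row vector with $n_v$ entries. Define a finite measure on such vectors by
\begin{equation*}
\int\psi\,d\Psi_\omega=\sum_{F\text{ active at }\omega}\int_F\psi(s_F)\,\gamma_F\,\rho(w^\circ)\,dw^\circ,
\end{equation*}
where $\gamma_F$ is the $\kappa$-volume of $\{\xi\in\Cone_F:\varphi_F\xi\leq1\}$. Both $s_F$ and $\gamma_F$ are evaluated at $(\omega,w^\circ)$.

\begin{theorem}\label{thm:limit}
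In this setting, let Assumptions \ref{as:noise} and \ref{as:gp} hold and let $v$ be interior to $\V$. Suppose that the empirical distribution of $\omega_0,\dots,\omega_{K-1}$ converges weakly, in probability, to a deterministic distribution $\pi$. Put $\Psi=\int\Psi_\omega\,\pi(d\omega)$. Let $\{(s_i,\tau_i)\}$ be a Poisson process with intensity $\Psi(ds)\,\kappa\tau^{\kappa-1}d\tau$, $\tau>0$, and let
\begin{equation*}
\mathcal{Z}=\{e\in\R^{n_v}:\ s_ie\leq\tau_i\text{ for all }i\}.
\end{equation*}
Then, for every $M>0$, the set $K^{1/\kappa}(\V_{KH}-v)\cap\Ball(0,M)$ converges in distribution to $\mathcal{Z}\cap\Ball(0,M)$ in the Hausdorff metric. Moreover, for every $e$,
\begin{equation}\label{eq:survival}
\Prob\{v+K^{-1/\kappa}e\in\V_{KH}\}\to\exp\Big(-\!\int(se)_+^\kappa\,\Psi(ds)\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\eps=K^{-1/\kappa}$ and $\bar\tau=1+M\max\|s_F\|$. Choose $M_1$ so large that Lemma \ref{lem:absorb} absorbs all errors of norm at most $M\eps$ when $w$ is farther than $M_1\eps$ from all $(n-1)$-faces. By (\ref{eq:sharp}) we may also require that $\xi\in\Cone_F$ and $\varphi_F\xi\leq\bar\tau\eps$ imply $\|\xi\|\leq M_1\eps$.

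Call $w$ regular if it is farther than $M_2\eps$ from all $(n-2)$-faces, where $M_2$ is a sufficiently large constant. The probability that one of $w_0,\dots,w_{K-1}$ is irregular is $O(K\eps^{\kappa+1})=O(\eps)$. A point within $O(\eps)$ of two intersecting faces is within $O(\eps)$ of their intersection. Hence, for small $\eps$, a regular $w_k$ is within $M_1\eps$ of at most one $(n-1)$-face $F$. In that case its nearest point $w^\circ\in F$ is far enough from the relative boundary for Lemma \ref{lem:cut} to apply, and $\xi=w_k-w^\circ\in\Cone_F$. If in addition $F$ is active and $\varphi_F\xi\leq\bar\tau\eps$, give interval $k$ the mark
\begin{equation*}
(s,\tau)=(s_F,\varphi_F\xi/\eps).
\end{equation*}

Let $\|e\|\leq M$. By Lemmas \ref{lem:absorb} and \ref{lem:cut}, an unmarked interval with regular $w_k$ does not falsify $v+\eps e$. A marked interval falsifies it if $se>\tau+C\eps$, and does not if $se<\tau-C\eps$.

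Let $\psi\geq0$ be continuous on the compact space of marks. Let $\psi_k$ be its value at the mark of interval $k$, or zero if there is no mark, and put $a_k=\mathbb{E}[1-\exp(-\psi_k)\mid\mathcal{F}_k]$. Rescale $\xi$ by $\eps$ and note that $\{\xi\in\Cone_F:\varphi_F\xi\leq\tau\}$ has volume $\gamma_F\tau^\kappa$. This gives
\begin{equation*}
Ka_k=\int\!\!\int_0^{\bar\tau}\big(1-\exp(-\psi)\big)\kappa\tau^{\kappa-1}d\tau\,\Psi_{\omega_k}(ds)+o(1),
\end{equation*}
uniformly in $\omega_k$. The integral is continuous in $\omega_k$, because the active faces are locally constant. Thus $a_k=O(1/K)$, and $\sum_{k<K}a_k$ converges in probability to the same integral with $\Psi$ in place of $\Psi_{\omega_k}$. Call this limit $I$.

The product $\prod_{k<K}\exp(-\psi_k)/(1-a_k)$ has mean one and is uniformly bounded. Hence $\mathbb{E}\exp(-\sum_{k<K}\psi_k)\to\exp(-I)$. This is convergence of Laplace functionals, so the marks converge in distribution to the stated Poisson process restricted to $\tau\leq\bar\tau$.

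That process has finitely many points, all with $\tau_i>0$. At such a configuration, the set $\{e\in\Ball(0,M):s_ie\leq\tau_i\text{ for all }i\}$ depends continuously on the points, since the origin satisfies all inequalities strictly. The errors $C\eps$ therefore vanish in the limit, and points with $\tau_i>\bar\tau$ do not affect $\Ball(0,M)$. This proves the first claim. A fixed $e$ almost surely lies on none of the limiting hyperplanes, so the Poisson probability of having no point with $\tau<se$ gives (\ref{eq:survival}).
\end{IEEEproof}

\subsection{Loss of convergence}
The next result is deterministic and uses neither assumption. Its hypothesis is a dual form of the directional regularity condition of parametric optimization \cite{gollan}.

\begin{theorem}\label{thm:trap}
Suppose that some $e\in\R^{n_v}$ satisfies $\sigma(\omega;e)<0$ for all $H\in\mathcal{H}$ and $\omega\in\Omega_H$. Suppose also that the true parameter keeps a fixed positive distance from the boundary of $\V$. Then there is $h_0>0$ such that, for every disturbance sequence and every $T$,
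\begin{equation*}
\{v_T+he:\ 0\leq h\leq h_0\}\subseteq\V_T.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
By upper semicontinuity and compactness, we can choose $h_0$ so that $\sigma(\omega+he;e)<0$ for all the operating points in the statement and all $h\in[0,h_0]$. We also take $h_0$ small enough that $(v_t+he)$ is admissible. It suffices to prove $\Reach(\omega)\subseteq\Reach(\omega+he)$ for these $h$.

Fix $y\in\Reach(\omega)$. The set of $h\in[0,h_0]$ with $y\in\Reach(\omega+he)$ is closed. Let $[0,h^*]$ be its component containing zero, and suppose that $h^*<h_0$. Write $\omega^*=\omega+h^*e$ and $y=\Phi(\omega^*,w)$ with $w\in\W$. Evaluate $J,S$ at $(\omega^*,w)$, and let $\mathcal{T}$ be the tangent cone of $\W$ at $w$.

If $-Se$ were not interior to the convex cone $J\mathcal{T}$, there would be a unit vector $p$ with $p^\top J\xi\leq0$ on $\mathcal{T}$ and $-p^\top Se\geq0$. Then $(w,p)$ would be extremal and $\sigma(\omega^*;e)\geq0$, a contradiction. So $J$ is surjective, and $-Se=J\xi$ for some $\xi$ interior to $\mathcal{T}$.

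The implicit function theorem gives a curve $w(h)=w+h\xi+o(h)$ with $\Phi(\omega^*+he,w(h))=y$. Since $\xi$ is interior to $\mathcal{T}$, we have $w(h)\in\W$ for all small $h>0$. This contradicts the definition of $h^*$.
\end{IEEEproof}

\section{Illustrative examples}\label{sec:examples}
\subsection{Linear systems with unknown matrices}
For $x_{t+1}=Ax_t+Bu_t+Ed_t$ we have $J=[A^{H-1}E,\dots,E]$.

\begin{lemma}\label{lem:generic}
Fix $E$, $\D$ and $H\geq n/m$. For all $A$ outside a proper algebraic set, this matrix $J$ is injective on $L_F$ for every $n$-face $F$ of $\W$.
\end{lemma}
\begin{IEEEproof}
An $n$-face is a product of faces of $\D$. Injectivity on it means that $\det[G_0,AG_1,\dots,A^{H-1}G_{H-1}]\neq0$, for certain $n\times n_i$ matrices $G_i$ of rank $n_i$ with $\sum_in_i=n$. It suffices to show that this polynomial in $A$ is not zero.

Choose an invertible $Q$ such that all maximal minors of all $QG_i$ are nonzero, and take $A=Q^{-1}\operatorname{diag}(a_1,\dots,a_n)Q$. After multiplication by $Q$, the Laplace expansion has one term for each partition of the rows into sets $I_i$ of sizes $n_i$. That term is a nonzero multiple of $\prod_i\prod_{j\in I_i}a_j^i$. These monomials are distinct, so they do not cancel.
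\end{IEEEproof}

By continuity, Assumption \ref{as:gp} also holds for nonlinear systems whose state Jacobian stays sufficiently close to such a matrix $A$.

\begin{corollary}\label{cor:linear}
Let $E=I$ and $\delta=0$. Let the unknown parameter $v=(A,B)$ be interior to an arbitrary compact convex set $\V$, and let the states and inputs stay in fixed bounded sets.
\begin{itemize}
\item[1)] Let Assumption \ref{as:noise} hold and let $\mathcal{H}=\{H\}$ with $H\geq2$. Suppose that $A$ is as in Lemma \ref{lem:generic} and that $P=[B,\dots,A^{H-2}B]$ has rank $n$. After the nominal inputs of an interval are chosen, let each of their components be perturbed by $\pm\mu$, with independent fair signs. If $\mu$ exceeds a constant depending only on $v,\V,\D$ and $H$, then $\operatorname{diam}\V_T$ has exact order $T^{-1/(n(H-1)+1)}$.
\item[2)] Let $A$ be invertible and Schur stable, let $0$ be interior to $\D$, and let $-Bu_t\in\theta\D$ for all $t$, where $0\leq\theta<1$. If $\min\mathcal{H}$ is large enough, there is $h_0>0$ such that $((1+h)A,B)\in\V_T$ for all $T$ and all $h\in[0,h_0]$.
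\end{itemize}
\end{corollary}
\begin{IEEEproof}
1) Write $\Phi=A^Hx+\Gamma\mathbf{u}+Jw$, where $\Gamma=[A^{H-1}B,\dots,B]$ and $\mathbf{u}$ stacks the inputs. Let primes refer to another parameter $v'\in\V$. The matrices $B$, $P$ and $AP$ consist of columns of $\Gamma$, and
\begin{equation*}
(A'-A)P=(A'P'-AP)-A'(P'-P).
\end{equation*}
Hence some column of $\Gamma'-\Gamma$ has norm at least $c_1\|v'-v\|$. Also $\|(J'-J)w\|\leq C_1\|v'-v\|$ on $\W$. Both constants depend only on $v,\V,\D$ and $H$. Let $c_1\mu\geq C_1+2$.

Consider flipping the random sign that multiplies this column. For at least one of its two values, the disturbance-free endpoints under $v$ and $v'$ differ by at least $c_1\mu\|v'-v\|$. Compare the support functions of the two reachable sets along this difference. It follows that, with conditional probability at least $1/2$ given the past, the true reachable set has a point at distance at least $2\|v'-v\|$ from that of $v'$.

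The same argument applies to the derivatives at $v$ in a unit direction $e$. Taking $p$ opposite to the derivative of the disturbance-free endpoint gives $\sigma(\omega_k;e)\geq2$ with conditional probability at least $1/2$. Apply Azuma's inequality on a finite net of directions. With probability tending to one as the window length grows, every unit $e$ has $\sigma(\omega_k;e)\geq1$ on at least a quarter of the intervals in the window. Corollary \ref{cor:rate} gives the stated order inside $\Ball(v,r_0)$.

Now let $\|v'-v\|\geq r_0$. By the distance bound above and uniform continuity, each interval falsifies a whole fixed neighborhood of $v'$ with conditional probability bounded below. Finitely many such neighborhoods cover these $v'$. Hence $\Prob\{\V_T\subseteq\Ball(v,r_0)\}\to1$.

2) Take $e=(A,0)$, and define $\Omega_H$ by the stated bounds. Let $u^{(i)}$ and $d^{(i)}$ be the input and the disturbance that are multiplied by $A^i$ in $\Phi$. Then
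\begin{equation*}
Se=HA^Hx+\sum_{i=1}^{H-1}iA^i(Bu^{(i)}+d^{(i)}).
\end{equation*}
At an extremal pair, $p^\top A^id^{(i)}$ equals $b_i=\max_{d\in\D}p^\top A^id\geq0$, whereas $p^\top A^iBu^{(i)}\geq-\theta b_i$. Moreover $b_1\geq c>0$, with $c$ independent of $p$ and $H$. Therefore $p^\top Se\geq(1-\theta)c-H\|A^Hx\|$, which is positive for large $H$. Theorem \ref{thm:trap} applies.
\end{IEEEproof}

Part 2) allows persistently exciting inputs, such as the random signs of part 1) with a small amplitude and zero nominal input. Under sparse sampling, the amplitude of the excitation can thus decide whether the FSS converges.

\subsection{A closed loop that does not learn}
Consider $x_{t+1}=vx_t+u_t+d_t$ with $x_0=0$, $d_t$ uniform on $[-1,1]$, $\V=[0,1/2]$ and $\delta=0$. For $u_t=0$ we have $|x_t|\leq1/(1-v)$. With $H=1$ the margin is $|x_t||e|$ and the FSS is an interval, so for $0<v<1/2$ its length has exact order $1/T$.

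With $H=2$ the reachable set is $v^2x+[-1-v,1+v]$. For $v'>v$, it is contained in the reachable set of $v'$ exactly when $(v+v')|x|\leq1$. Hence, for $v\leq1/3$,
\begin{equation}\label{eq:stuck}
[v,\min\{1/2,1-2v\}]\subseteq\V_T\qquad\text{for all }T.
\end{equation}
For $0<v<1/2$, the active faces are $\pm(1,1)$, with $s_F=-(1\pm2vx)$, $\gamma_F=1/(2v)$ and $\rho=1/4$. Let $X=\sum_{i\geq0}v^id_i$ have the stationary distribution of the state. For $e>0$, (\ref{eq:survival}) becomes
\begin{equation*}
\Prob\Big\{v+\frac{e}{\sqrt K}\in\V_{2K}\Big\}\to\exp\Big(-\frac{e^2}{8v}\,\mathbb{E}\big[(2v|X|-1)_+^2\big]\Big).
\end{equation*}
The support of $X$ is $[-1/(1-v),1/(1-v)]$, so the expectation is positive exactly when $v>1/3$. Thus $1/3$ is a sharp threshold. Above it the upper end of the FSS approaches $v$ at rate $T^{-1/2}$, and below it the upper end stays away from $v$.

The controller of \cite{zhang} can produce this situation. Its min-max cost $V_N^H$ uses the first $H$ inputs in open loop and divides their stage costs by a weight $\beta\in[1,\beta_{\max}]$. Its scheduler selects the largest $H\leq H_{\max}$ with $V_N^H\leq V_N^1$. Take $N=H_{\max}=2$, state and terminal constraints $|x|\leq2$, input constraint $|u|\leq1$, terminal cost $2|x|$, and stage cost $|x|+R|u|$ with $R>2\beta_{\max}$. Use any guaranteed estimator whose output lies in $\V$.

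Apart from its own penalty, each input affects the cost with Lipschitz constant at most $2$. The zero input is feasible, so it is the unique optimum. As long as the estimate contains $1/2$,
\begin{align*}
V_2^1&=|x|/\beta+|x|+4,\\
V_2^2&=|x|/\beta+(|x|/2+1)/\beta+|x|/2+3\leq V_2^1,
\end{align*}
and the scheduler selects $H=2$. If $v\leq1/4$, (\ref{eq:stuck}) keeps $1/2$ in the estimate. By induction, the controller plans forever for the worst parameter in its prior set. The data do contain the missing information, since the samples form an autoregression with coefficient $v^2$, but no guaranteed estimator can use it to exclude $1/2$.

\subsection{Cart and spring-damper system}
The example of \cite{zhang}, as printed there, has $n=2$, $m=1$, $E=[0\ \ 0.4]^\top$ and state Jacobian
\begin{equation*}
A_t=\begin{bmatrix}1&0.4\\0.132\exp(-x_t(1))&0.56-0.4v_t\end{bmatrix}.
\end{equation*}
Let $\Omega_H$ be a compact set of operating points with $|v_t|\leq0.15$ at which the constraint $|x_t(1)|\leq2$ holds for all disturbances. Then all entries of $A_t$ are positive and $\det A_t>0.1$. For $i<j$, the columns of $J$ associated with the disturbances $d_i$ and $d_j$ have determinant
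\begin{equation*}
\det(A_{H-1}\cdots A_{j+1})\det[A_j\cdots A_{i+1}E,\ E]>0.
\end{equation*}
Hence $\kappa_H=H-1$ for $H\geq2$. Suppose that the scheduler always uses the longest interval allowed in \cite{zhang}, namely $H=5$. Under the hypotheses of Theorem \ref{thm:lower}, every guaranteed estimate of the damping parameter then has diameter of order at least $T^{-1/4}+\delta^{1/5}$ in probability, whichever robustly feasible inputs are applied.

\section{Conclusion}\label{sec:conclusion}
We have quantified the effect of skipped measurements on set-membership parameter estimation with polytopic stochastic disturbances. Under general position and a positive excitation margin, the local size of the FSS is governed by the exponent $mH-n+1$, for both constant and slowly drifting parameters. A margin that is negative in one direction throughout the operating region prevents convergence. We have not given a general treatment of a zero margin, or of upper bounds without general position. For design, the results suggest that a self-triggered adaptive controller should spend part of its communication budget on consecutive measurements, even when its control objective would permit longer intervals.

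\end{document}
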